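\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\kl}{\mathsf{kl}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Bellman Densities: An Entropy Threshold for Vector-Valued Returns in Finite MDPs with Algebraic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models for distributional Reinforcement Learning (RL), such as Bellman Diffusion, represent the return by a density and train it through the linear Bellman equation. When rewards take finitely many values, there may be no density to learn. We decide this question, apart from one critical case, for finite irreducible Markov reward processes with rewards in $\R^D$ whose discount $\gamma$ and reward entries are algebraic numbers (for example, rational). Let $h_*$ be the infimum, over all nonzero linear projections of the return, of the entropy rate per dimension. If $h_*>\log(1/\gamma)$, every return distribution has a density, and exact Bellman iteration converges to it in $L^1$ from any initial densities. If $h_*<\log(1/\gamma)$, every return distribution is singular. Sharp criteria were recently found for scalar Bernoulli convolutions. In higher dimensions, neither the total entropy nor the entropies of the scalar projections determine the answer. As a consequence, for every finite irreducible chain and every rational discount close enough to $1$, the return of every real reward function has a density on its affine hull. We also obtain that the natural measure on the overlapping Sierpi\'nski gasket is absolutely continuous for every rational ratio in $(1/\sqrt3,1)$.
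\end{abstract}

\section{Introduction}\label{sec:intro}

Distributional RL learns the law of the discounted return of a Markov Decision Process (MDP) \cite{Mor,BDM}. Histograms are the classical representation, but their size grows exponentially with the number of reward coordinates. Continuous generative models are therefore most attractive when the return is a vector. Li et al.\ \cite{Li} argued that such a model should be linear in the distribution, and built Bellman Diffusion on two linear quantities: the density, which they call the scalar field, and its gradient. Their construction takes the density as given.

\paragraph{Motivation and problem.} Suppose that a transition $e$ leads from state $e^-$ to state $e^+$ with probability $P_e$ and pays $r_e\in\R^D$. Return densities $p=(p_z)$, if they exist, solve $p=\mathcal Tp$, where
\begin{equation}\label{eq:bellman}
(\mathcal Tq)_z(x)=\gamma^{-D}\sum_{e:\,e^-=z}P_e\,q_{e^+}\Big(\frac{x-r_e}{\gamma}\Big).
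\end{equation}
This operator does no smoothing. Every finite-horizon return is atomic, so a density can only appear in the limit. In an episodic task one can add noise to the terminal reward, as is done in \cite{Li}, but a continuing task has no terminal step. We ask when Eq.~\eqref{eq:bellman} has a fixed point among probability densities, and whether iteration finds it.

With one state and two scalar rewards, this is the Bernoulli convolution problem studied by Erd\H{o}s \cite{Erd}. A sharp entropy criterion for that case, at rational and at non-Salem algebraic discounts, appeared only recently \cite{Rat,Alg}. Vector returns bring a further difficulty. Discounting shrinks all directions equally and never mixes them, so randomness that is plentiful in one subspace may be missing in another.

\paragraph{Our framework: adapted Gaussian windows.} We measure how much the law of the return oscillates at a given frequency inside a Gaussian window. Surplus entropy forces the optimal denoiser of a block of rewards to make errors, and these errors leave room for only a few strongly oscillating frequencies. The errors may be confined to an unknown subspace. We therefore choose the shape of the window by a variational problem, which widens it only in directions where errors occur. Each round removes one dimension. After $D$ rounds an ordinary Fourier coefficient remains, and Diophantine approximation bounds it.

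\paragraph{Theoretical results.} For finite irreducible chains with algebraic discount and rewards, densities exist if $h_*>\log(1/\gamma)$ and do not exist if $h_*<\log(1/\gamma)$ (Theorem~\ref{thm:main}). The same threshold governs the $L^1$ convergence of exact Bellman iteration (Theorem~\ref{thm:iter}). For rational discounts above a bound that depends only on the chain, the vector case also covers arbitrary real rewards (Theorem~\ref{thm:long}). In Sec.~\ref{sec:ex} we compute the threshold for indicator rewards at rational discounts. We also prove a conjecture of Kittle and Kogler \cite{KK} for algebraic systems with a common contraction ratio and a finite rotation group.

The case $h_*=\log(1/\gamma)$ is not decided here, and both outcomes occur in it. We do not prove differentiability of the density, which can fail above the threshold.

\section{Entropy Property for MDPs}\label{sec:prelim}

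\subsection{Return Distributions}

A finite MDP with a fixed stationary policy and finitely many reward values is described by a finite state set $\mathcal Z$ and a finite set $\mathcal E$ of transitions with $P_e>0$. Several transitions may join the same two states, which accounts for actions and random rewards. A trajectory has transitions $e_0,e_1,\dots$ and states $z_t=e_t^-$. For $\gamma\in(0,1)$, put
\[
\chi=\log(1/\gamma),\qquad Y_n=\sum_{t<n}\gamma^tr_{e_t},
\]
and let $\eta_z$ be the law of $Y_\infty$ given $z_0=z$. Unless a starting state is named, the chain starts from its stationary law $\pi$.

\begin{assumption}\label{ass}
The chain is irreducible. The discount $\gamma$ and all entries of the rewards $r_e$ are algebraic numbers. The probabilities $P_e$ are unrestricted.
\end{assumption}

\subsection{Desired Entropy Property}

Write $H$ for Shannon entropy in nats and $\Pi_V$ for the orthogonal projection onto a subspace $V\subseteq\R^D$.

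\begin{definition}[Bottleneck Entropy]
Let
\[
h(V)=\lim_{n\to\infty}\frac{H(\Pi_VY_n)}{n},\qquad h_*=\inf_{V\ne\{0\}}\frac{h(V)}{\dim V}.
\]
\end{definition}

By subadditivity the limit exists and $H(\Pi_VY_n)\ge nh(V)$ for all $n$. The first $n$ rewards locate $\Pi_VY_\infty$ to within $O(\gamma^n)$, and a density must occupy about $e^{n\chi\dim V}$ cells of that size. This suggests the following condition.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Entropy property.} $h_*>\chi$: uniformly over all projections, the rewards supply entropy faster than discounting uses it up.}}
\end{center}

\section{Method: Adapted Gaussian Windows}\label{sec:method}

In this section Assumption~\ref{ass} holds, the chain is aperiodic, and $h_*>\chi$. Proofs are in Appendix~\ref{app:method}.

\subsection{Windowed Fields}

An \emph{observation of $W$ with precision} $A\succeq0$ is $A^{1/2}W+\xi$, where $\xi$ is an independent standard Gaussian vector.

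\begin{definition}[Coherence]
For $W=\gamma^{-\tau}Y_n$ and $\theta\in\R^D$, let
\[
\beta_{n,\tau}(\theta,A)=\E\,\Big|\E\big[e^{i\theta\cdot W}\,\big|\,A^{1/2}W+\xi,\ z_0,\ z_n\big]\Big|,\qquad \beta_T=\beta_{T,T}.
\]
\end{definition}

Matrices on a subspace $V$ are extended by zero on $V^\perp$, and their determinants are taken on $V$. If $A$ is positive definite on $V$ and $\phi_A$ is the density of $\mathcal N(0,A^{-1})$ on $V$, then
\begin{equation}\label{eq:field}
\beta_{n,\tau}(\theta,A)=\sum_{z,z'}\int_V\Big|\E\big[\mathbf 1_{\{z_0=z,\,z_n=z'\}}\,e^{i\theta\cdot W}\phi_A(x-\Pi_VW)\big]\Big|\,dx .
\end{equation}
Coherence is thus the $L^1$ norm of a field that is linear in the distribution. A lower precision means a wider window.

\begin{proposition}[Calculus of Coherence]\label{prop:calc}\leavevmode
\begin{enumerate}
\item[(a)] For $A,A'\succeq0$, we have $\beta_{n,\tau}(\theta,A)\le\beta_{n,\tau}(\theta,A+A')\le\beta_{n,\tau}(\theta,A)+\|A'\|^{1/2}\max|W|$.
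\item[(b)] If the integer intervals $(\tau_j-n_j,\tau_j]$, $1\le j\le g$, are disjoint subsets of $(0,T]$, then
\[
\beta_T(\theta,A/g)\le\prod_{j\le g}\frac{\beta_{n_j,\tau_j}(\theta,A)}{\min_z\pi_z}.
\]
\item[(c)] If $0\prec A'\preceq A$ on $V$ and $Z\sim\mathcal N(0,A-A')$, then
\[
\beta_T(\theta,A)\le\sqrt{\det A/\det A'}\ \E\,\beta_T(\theta+Z,A').
\]
\end{enumerate}
\end{proposition}

\subsection{Fourier Decay}

At precision zero, coherence is a sum of absolute values of Fourier coefficients.

\begin{proposition}[Infinite Window]\label{prop:fourier}
Let $B>0$ and $\rho\in(0,1)$. For all large $T$ and all $\rho\le|\theta|\le1/\rho$, we have $\beta_T(\theta,0)\le T^{-B}$.
\end{proposition}

In the units of the return the frequency is $\gamma^{-T}\theta$, so this is decay faster than every power of the logarithm. That alone is far too slow to give a density.

\subsection{Few Coherent Frequencies}

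Part (c) of Proposition~\ref{prop:calc} widens the window at a cost equal to the ratio of volumes. The next result shows that, for a suitable shape, only polynomially many frequency cells have to be followed.

\begin{proposition}[Adapted Window]\label{prop:few}
For every $B>0$ there is $\delta\in(0,1/4]$ such that the following holds for all large $T$, with $K=\lceil T^\delta\rceil$. On every subspace $V\neq\{0\}$ there is a symmetric matrix $A_*\preceq I$ with smallest eigenvalue $\gamma^{2K}$ and the following property. Let $U\subseteq V$ be spanned by the eigenvectors of $A_*$ with eigenvalue below $1$. For all $\theta_0\in\R^D$ and $\lambda\ge1/T$, the set
\[
\mathcal R=\big\{\zeta\in U:\ |\zeta|\le\gamma^{-K},\ \ \beta_T(\theta_0+A_*^{1/2}\zeta,\ \lambda^2A_*)>T^{-B}\big\}
\]
can be covered by $T$ balls of radius $\lambda$.
\end{proposition}

\subsection{Summary of the Argument}

We widen the window step by step towards the shape $A_*$, and stop following a frequency once its coherence is small. At the end, the window is effectively infinite in at least one direction. Induction on $\dim V$ then gives the central estimate.

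\begin{proposition}[Loss of Coherence]\label{prop:key}
Let $B>0$ and $\rho\in(0,1)$. For all large $T$, all subspaces $V$ and all $\rho\le|\theta|\le1/\rho$,
\[
\beta_T(\theta,T^{-2}\Pi_V)\le T^{-B}.
\]
\end{proposition}

\section{Main Theory}\label{sec:theory}

Aperiodicity is no longer assumed. Proofs are in Appendix~\ref{app:theory}.

\subsection{Existence of the Scalar Field}

\begin{theorem}[Entropy Threshold]\label{thm:main}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(i)] If $h_*>\log(1/\gamma)$, every $\eta_z$ has a density $p_z$ on $\R^D$. Moreover, for every $B>0$,
\[
\|p_z(\cdot+x)-p_z\|_1=O\big((\log(1/|x|))^{-B}\big)\quad\text{as }x\to0 .
\]
\item[(ii)] If $h_*<\log(1/\gamma)$, every $\eta_z$ is singular with respect to Lebesgue measure.
\end{enumerate}
\end{theorem}

The substance is in part (i). Part (ii) is a covering argument that goes back to Garsia \cite{Gar}. The constants in (i) are ineffective, because the proof relies on the Subspace Theorem.

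\subsection{Convergence of Bellman Iteration}

\begin{theorem}[Convergence to the Fixed Point]\label{thm:iter}
Suppose that Assumption~\ref{ass} holds, and let $q=(q_z)$ be any probability densities. If $h_*>\log(1/\gamma)$, then $\|(\mathcal T^nq)_z-p_z\|_1\to0$ for every $z$. If $h_*<\log(1/\gamma)$, then $(\mathcal T^nq)_z$ has no limit in $L^1$ for any $z$.
\end{theorem}

\subsection{Long Horizons and Arbitrary Rewards}

Every return is a linear image of the vector of discounted transition counts, whose law is a version of the distributional successor measure \cite{Wil}. That vector has rational rewards, so Theorem~\ref{thm:main} can be applied to it.

\begin{theorem}[All Rewards at Once]\label{thm:long}
For every finite irreducible chain there is $\gamma_0<1$ with the following property. For every rational $\gamma\in(\gamma_0,1)$, every $D$ and all real rewards $r_e\in\R^D$, each $\eta_z$ is either a point mass or absolutely continuous with respect to Lebesgue measure on the affine hull of its support.
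\end{theorem}

\section{Related Work}

\paragraph{Self-similar measures.} With one state, $\eta_z$ is a self-similar measure. For Bernoulli convolutions, absolute continuity at typical parameters is due to Solomyak \cite{Sol} and Shmerkin \cite{Shm}. Varj\'u \cite{Var} treated algebraic parameters very close to $1$. Kittle and Kogler \cite{KK} work in all dimensions, but need irreducible rotations and entropy above the threshold by a large factor; see also \cite{KK2}. The closest results are \cite{Rat,Alg}, which prove the sharp criterion for biased Bernoulli convolutions at rational and non-Salem algebraic parameters. They also find sharp $L^r$ thresholds, which we do not. We claim no novelty for that case. Our contribution is the threshold in every dimension, without rotations and with Markov dependence. The role of subspaces in the absence of rotations is familiar from Hochman's dimension theory \cite{Hoc}.

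\paragraph{Markov decision processes.} Gerstenberg, Neininger and Spiegel \cite{GNS} give conditions for return densities in terms of densities of the rewards. Zhang et al.\ \cite{Zha} note that the Bellman operator is only non-expansive in total variation, and prove convergence under regularity assumptions on the rewards. Our rewards are purely atomic.

\paragraph{Techniques.} Multiplying gains from blocks of geometrically growing length follows \cite{Var,KK}. The identities linking information and denoising are from \cite{GSV,Ver}. Our variance bound is of Efron--Stein type. The cancellation along a tree is inspired by Dolgopyat's method as used by Dyatlov and Jin \cite{DJ}, and the choice of window resembles Forster's isotropic position \cite{For}. Lemma~\ref{lem:info} uses a determinant argument like that of Rapaport \cite{Rap}. Proposition~\ref{prop:fourier} combines the classical integer recurrences of Pisot with the treatment of lacunary series by Corvaja and Zannier \cite{CZ}.

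\section{Examples}\label{sec:ex}

Proofs are in Appendix~\ref{app:ex}.

\subsection{Indicator Rewards}

\begin{corollary}[Explicit Threshold]\label{cor:simplex}
Take one state and $D+1$ transitions with probabilities $P_0\ge\dots\ge P_D>0$. Let $r_0=0$, and let $r_1,\dots,r_D$ be the standard basis of $\R^D$. For rational $\gamma$, the threshold in Theorem~\ref{thm:main} is
\[
h_*=\min_{1\le k\le D}\frac1k\,H\big(P_0+\dots+P_{D-k},\,P_{D-k+1},\dots,P_D\big),
\]
and the $k$-th term is the minimum of $h(V)/k$ over $\dim V=k$. For equal probabilities and $D\ge2$, a density exists at a rational $\gamma$ if and only if $\gamma>(D+1)^{-1/D}$.
\end{corollary}

\paragraph{The overlapping gasket.} For $D=2$ and equal probabilities, $\eta_z$ is the natural measure on the Sierpi\'nski gasket with ratio $\gamma$. It is absolutely continuous, and the gasket has positive area, for every rational $\gamma\in(1/\sqrt3,1)$. Earlier work gave positive area for almost every $\gamma$ in part of this range \cite{JP}, and for all sufficiently large $\gamma$ by geometric arguments \cite{BMS}.

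\paragraph{An intermediate bottleneck.} For $P=(0.4,0.4,0.1,0.1)$, the terms for $k=1,2,3$ are about $0.3251$, $0.3195$ and $0.3979$. At $\gamma=0.725$ we have $\chi\approx0.3216$. Every scalar projection has enough entropy, and so does the full vector, yet the return is singular.

\subsection{Finite Rotation Groups}

The next result is the case of \cite[Conjecture 1.3]{KK} with algebraic data, a common ratio and a finite rotation group.

\begin{corollary}\label{cor:rot}
Let finitely many maps $x\mapsto\gamma O_ix+b_i$ of $\R^D$, with $\gamma\in(0,1)$, have algebraic coefficients and be chosen independently with positive probabilities. Suppose that the $O_i$ generate a finite subgroup of $O(D)$ acting irreducibly on $\R^D$. Let $h_{\mathrm{RW}}$ be the limit of $1/n$ times the entropy of the $n$-fold composition. If $h_{\mathrm{RW}}>D\log(1/\gamma)$, the self-similar measure is absolutely continuous.
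\end{corollary}

\subsection{Limits of the Theorem}

\paragraph{The critical case.} Uniform rewards in $\{0,1\}$ with $\gamma=1/2$ give a uniform return. Uniform rewards in $\{0,1,\sqrt2\}$ with $\gamma=1/3$ give a singular one \cite{Ken}. Both have $h_*=\chi$.

\paragraph{Algebraicity.} Assumption~\ref{ass} cannot simply be dropped. Simon and V\'ag\'o \cite{SV} give singular scalar examples with real rewards and $h_*>\chi$.

\paragraph{The gradient field.} Let $\gamma=0.99$, and let the reward be $1$ with probability $0.005$ and $0$ otherwise. Then $h_*\approx0.031>\chi\approx0.010$, so a density exists. The interval $[0,100\cdot0.99^n]$ has mass at least $0.995^n$. The density is therefore unbounded and has no integrable derivative.

\section{Conclusion}

For finite irreducible MDPs with algebraic data, and outside the critical case, the bottleneck entropy determines whether a density-based critic has a target and whether exact Bellman updates reach it. The result holds in every reward dimension. The critical case, effective rates, and a criterion for the gradient field remain open.

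\appendix

\section{Theoretical Results and Proofs for Sec.~\ref{sec:method}}\label{app:method}

\subsection{Prerequisites}

The hypotheses of Sec.~\ref{sec:method} are in force. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the reward process and $\gamma$. Let $\mathbb L\subset\R$ be the number field generated by $\gamma$ and the reward entries.

\paragraph{Gaussian observations.} Two independent observations with precisions $A$ and $A'$ are equivalent to one with precision $A+A'$, because they have the sufficient statistic $(A+A')W+\mathcal N(0,A+A')$. We also use
\begin{equation}\label{eq:tv}
\|\mathcal N(x,I)-\mathcal N(x',I)\|_1\le|x-x'|.
\end{equation}

\paragraph{Denoisers.} Let $y$ take finitely many values in $V$, and let $Q\succ0$ on $V$. Let $\hat y_Q$ be the posterior mean of $y$ given an observation with precision $Q$, and put
\[
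\kl_Q(x)=\mathrm{KL}\big(\mathcal N(x,Q^{-1})\,\big\|\,\mathrm{law}(y)*\mathcal N(0,Q^{-1})\big).
\]
The mutual information between $y$ and the observation is $\E\,\kl_Q(y)$. As $Q^{-1}$ varies, both arguments of the divergence solve the same heat equation, and their scores differ by $Q(x-\hat y_Q)$. De Bruijn's identity for relative entropy therefore gives (compare \cite{Ver})
\begin{equation}\label{eq:immse}
d\,\kl_Q(x)=\tfrac12\,\E\big[(x-\hat y_Q)^\top\,dQ\,(x-\hat y_Q)\,\big|\,y=x\big].
\end{equation}
The error matrix $\E(y-\hat y_Q)(y-\hat y_Q)^\top$ is nonincreasing in $Q$ and is at most $Q^{-1}$.

\paragraph{Switches.} Choose $N\ge2$ such that any two states are joined by a path of length $N-1$. Let $\mathcal A$ be the finite set of differences $Y_N(e)-Y_N(e')$ over pairs of paths of length $N$ with the same endpoints.

\begin{lemma}\label{lem:switch}
If two paths $e,e'$ of length $n\ge N$ have the same endpoints, then $Y_n(e)-Y_n(e')$ is a sum of at most $n+1$ vectors $\gamma^ia$ with $0\le i\le n$ and $a\in\mathcal A$.
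\end{lemma}

\begin{proof}
For $0\le i\le n-N+1$, take a path that follows $e$ until time $i$, uses $N-1$ steps to reach $e'$, and then follows $e'$. Put $e'$ before this list of paths and $e$ after it. Consecutive paths differ by replacing a segment of length $N$ with another that has the same endpoints.
\end{proof}

This lemma uses only irreducibility and aperiodicity.

\subsection{Proof of Proposition~\ref{prop:calc}}

(a) The first inequality is Jensen's. For the second, coherence is the supremum of $|\E[\psi\,e^{i\theta\cdot W}]|$ over functions $|\psi|\le1$ of the conditioning data. By \eqref{eq:tv}, replacing the observation with precision $A'$ by pure noise changes this expectation by at most $\|A'\|^{1/2}\max|W|$.

(b) Block $j$ consists of the times $T-\tau_j\le t<T-\tau_j+n_j$. Its contribution $W_j$ to $W=\gamma^{-T}Y_T$ has the law of $\gamma^{-\tau_j}Y_{n_j}$, jointly with the endpoint states. Reveal all transitions outside the blocks, the endpoints of each block, and independent observations $A^{1/2}W_j+\xi_j$. These data determine $z_0$, $z_T$ and $(A/g)^{1/2}W+g^{-1/2}\sum_j\xi_j$. Given the data, the blocks are independent. Hence
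\[
\beta_T(\theta,A/g)\le\E\prod_j\big|\E[e^{i\theta\cdot W_j}\mid A^{1/2}W_j+\xi_j,\ \text{endpoints of block }j]\big|.
\]
By the Markov property, the mean of factor $j$ given the past is at most $\beta_{n_j,\tau_j}(\theta,A)/\min_z\pi_z$.

(c) Insert $\phi_A(x)=\sqrt{\det A/\det A'}\;\E[e^{-iZ\cdot x}]\,\phi_{A'}(x)$ into \eqref{eq:field}. Then use $Z\in V$ and the triangle inequality. \qed

\subsection{Proof of Proposition~\ref{prop:fourier}}

We use the following consequence of the Subspace Theorem; see \cite{Eve} and \cite[Sec.~6.2]{EG}. Absolute values on $\mathbb L$ are normalized so that the product formula holds.

\begin{theorem}[Evertse]\label{thm:ev}
Let $S$ be a finite set of places of $\mathbb L$ containing the archimedean ones. Let $v\in S$, $j\ge1$ and $\epsilon>0$. There is $c>0$ such that all $S$-integers $x_1,\dots,x_j$ with no vanishing nonempty subsum satisfy
\[
|x_1+\dots+x_j|_v\prod_{i\le j}\prod_{w\in S}|x_i|_w\ \ge\ c\,\mathcal H^{-\epsilon}\max_i|x_i|_v,\qquad
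\mathcal H=\prod_{w\in S}\max(1,|x_1|_w,\dots,|x_j|_w).
\]
\end{theorem}

Put $\omega=\theta/2\pi$ and $\mathbb F=\mathbb Q(\gamma)$, and let $\|\cdot\|$ be the distance to $\mathbb Z$. In this proof constants may also depend on $\rho$.

\paragraph{Step 1: two consequences of $h_*>\chi$.} First, $\mathcal A$ spans $\R^D$. Indeed, if $\omega'\ne0$ were orthogonal to $\mathcal A$, then by Lemma~\ref{lem:switch} the endpoints would determine $\omega'\cdot Y_n$, and $h(\R\omega')$ would be $0$.

Second, call $\gamma$ \emph{special} if the given real embedding is the only place of $\mathbb F$ at which $|\gamma|<1$. Then $1/\gamma$ is an algebraic integer whose other conjugates have modulus at most $1$. We claim:
\begin{equation}\label{eq:special}
\text{if $\gamma$ is special, no $\omega'\neq0$ satisfies $\omega'\cdot a\in\mathbb F$ for all $a\in\mathcal A$.}
\end{equation}
Otherwise, rescale $\omega'$ so that these numbers are algebraic integers. By Lemma~\ref{lem:switch}, for paths with the same endpoints, $\gamma^{-n}\omega'\cdot(Y_n(e)-Y_n(e'))$ is an integer of $\mathbb F$ of size $O(n\gamma^{-n})$ whose other conjugates are $O(n)$. There are at most $n^{O(1)}\gamma^{-n}$ such integers. So $h(\R\omega')\le\chi$, a contradiction.

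\paragraph{Step 2: reduction to counting.} Fix $a\in\mathcal A$, and take the blocks $(\tau-N,\tau]\subseteq(0,T]$ with $\tau$ in one residue class modulo $2N$. Given the earlier blocks, each block has the endpoints of the pair defining $a$ with probability at least $c$. Given those endpoints, its contribution has two atoms of mass at least $c$ that differ by $\gamma^{-\tau}a$. Its conditional characteristic function then has modulus at most $1-c\|\gamma^{-\tau}\omega\cdot a\|^2$. Conditioning as in Proposition~\ref{prop:calc}(b), and choosing the best $a$ and the best class, we get
\begin{equation}\label{eq:erdos}
\beta_T(\theta,0)\le C\exp\Big(-c\sum_{a\in\mathcal A}\sum_{t=0}^T\|\gamma^{-t}\omega\cdot a\|^2\Big).
\end{equation}

Write $\gamma^{-t}\omega\cdot a=k_{a,t}+\epsilon_{a,t}$ with $k_{a,t}\in\mathbb Z$ and $|\epsilon_{a,t}|\le1/2$. Let $\mathcal P\in\mathbb Z[x]$ be the minimal polynomial of $\gamma$, of degree $d$, and set
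\begin{equation}\label{eq:series}
f_a(x)=\mathcal P(x)\sum_{t\ge0}k_{a,t}x^t=(\omega\cdot a)\frac{\mathcal P(x)}{1-x/\gamma}-\mathcal P(x)\sum_{t\ge0}\epsilon_{a,t}x^t .
\end{equation}
The first term on the right is a polynomial of degree less than $d$. So $f_a$ has uniformly bounded integer coefficients, and $f_a(\gamma)=-\gamma\mathcal P'(\gamma)\,\omega\cdot a$ in $\R$. Since $\mathcal A$ spans $\R^D$, there is $t_0$, independent of $\omega$, such that the vector of partial sums $(f_a^{<t}(\gamma))_{a\in\mathcal A}$ is nonzero for all $t\ge t_0$.

Call $t$ \emph{active} if some $f_a$ has a nonzero coefficient at $x^t$. An active $t\ge d$ forces $|\epsilon_{a,t'}|\ge c$ for some $a$ and some $t'\in[t-d,t]$. By \eqref{eq:erdos}, it suffices to show that the number of active $t\le T$, divided by $\log T$, tends to infinity uniformly in $\omega$.

\paragraph{Step 3: series that vanish at $\gamma$.} We find a place $v$ of $\mathbb L$ with $|\gamma|_v<1$ and finitely many combinations $f=\sum_au_af_a$, with $u_a\in\mathbb L$ independent of $\omega$, such that:
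\begin{itemize}
\item each $f$ satisfies $f(\gamma)=0$ in the completion $\mathbb L_v$;
\item for each $t\ge t_0$, at least one $f$ has $f^{<t}(\gamma)\ne0$.
\end{itemize}
If $\gamma$ is not special, let $v$ extend a second place of $\mathbb F$ at which $|\gamma|<1$, and take the $f_a$ themselves. They vanish at $\gamma$ by the first expression in \eqref{eq:series} if $v$ is non-archimedean, and by the second if $v$ is archimedean.

If $\gamma$ is special, let $v$ be the given real embedding. Let $u$ run over a basis of the linear relations $\sum_au_aa=0$, chosen with entries in $\mathbb L$. Then $f(\gamma)=0$. If all $f^{<t}(\gamma)$ vanished, the nonzero vector $(f_a^{<t}(\gamma))_a\in\mathbb F^{\mathcal A}$ would be orthogonal to all real relations. It would then equal $(\omega'\cdot a)_a$ for some $\omega'\ne0$, contrary to \eqref{eq:special}.

In both cases the coefficients of $f$ lie in a fixed finite set. Bounding the tail of the series gives
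\begin{equation}\label{eq:tail}
|f^{<t}(\gamma)|_v\le C|\gamma|_v^t .
\end{equation}

\paragraph{Step 4: such series are not sparse.} Choose $S\ni v$ so that $\gamma$ and all possible nonzero coefficients are $S$-units. There is $C_2$ such that $\prod_{w\in S\setminus\{v\}}|f^{<M}(\gamma)|_w\le e^{C_2M}$ for all $M\ge1$. Fix an integer $b\ge1$ with $|\gamma|_v^{b}\le e^{-C_2-1}$.

Suppose that $[M,(b+1)M)$ contains at most $k$ active indices, and put $g=\lfloor M/(k+1)\rfloor$. Then there is $t\in[bM,(b+1)M]$ with no active index in $[t-g,t)$. For $M\ge t_0$, choose $f$ with $f^{<t}(\gamma)\ne0$. This number is the sum of $f^{<M}(\gamma)$ and at most $k$ nonzero terms $c_i\gamma^i$ with $i<t-g$, each an $S$-unit. Delete a maximal vanishing subsum and apply Theorem~\ref{thm:ev} to the remaining terms, for which $\mathcal H\le e^{CM}$. With $c'=c'(k,\epsilon)>0$, we obtain
\[
|f^{<t}(\gamma)|_v\ \ge\ c'e^{-\epsilon CM}\cdot
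\begin{cases}
e^{-C_2M}\ \ge\ e^{M}|\gamma|_v^t&\text{if $f^{<M}(\gamma)$ remains,}\\
|\gamma|_v^{t-g}&\text{otherwise.}
\end{cases}
\]
For $\epsilon$ small in terms of $k$, this contradicts \eqref{eq:tail} once $M\ge M_0(k)$. So there are at least $k\log T/\log(b+1)-O_k(1)$ active indices up to $T$. Since $k$ is arbitrary and $b$ does not depend on it, the proof is complete. \qed

\subsection{Proof of Proposition~\ref{prop:few}}

Let $k=\dim V\ge1$. For $A\succ0$ on $V$, let $\mathcal I_n(A)$ be the mutual information between $Y_n$ and an observation with precision $A$. Let $\Sigma_n(A)$ be the error matrix of the posterior mean of $A^{1/2}Y_n$ given that observation, so that $0\preceq\Sigma_n(A)\preceq I$. By \eqref{eq:immse}, the derivative of $\mathcal I_n$ at $A$ in the direction $A^{1/2}MA^{1/2}$ is $\frac12\tr(\Sigma_n(A)M)$.

\begin{lemma}[Information at Exponential Precision]\label{lem:info}
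There is $C_1$ such that $\mathcal I_n(e^{2C_1n}\Pi_V)\ge nkh_*-C$ for all large $n$, uniformly in $V$.
\end{lemma}

\begin{proof}
Consider matrices whose columns are differences of values of $Y_n$. After multiplication by a positive integer at most $e^{Cn}$, any minor becomes an algebraic integer of $\mathbb L$ with all conjugates at most $e^{Cn}$. So a nonzero minor has modulus at least $e^{-Cn}$.

Take $C_0$ larger than this last constant, and call a difference $x$ \emph{short} if $|\Pi_Vx|\le e^{-C_0n}$. Any $D-k+1$ short differences are bounded and lie within $e^{-C_0n}$ of the $(D-k)$-dimensional space $V^\perp$. Their maximal minors are thus $O(e^{-C_0n})$, and so vanish. Hence the orthogonal complement $V'$ of all short differences has dimension at least $k$.

Let $C_1=C_0+1$. Nearest-point decoding from $\Pi_VY_n+e^{-C_1n}\xi$ recovers $\Pi_{V'}Y_n$ whenever $|\xi|\le e^n/2$. By Fano's inequality, the information is at least $H(\Pi_{V'}Y_n)-C\ge nkh_*-C$.
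\end{proof}

\paragraph{Parameters.} Fix $\kappa>0$ with $(1+2\kappa)\chi<h_*$, and put $\alpha=1+\kappa$. Fix $\Gamma>\alpha$ with $(\Gamma-1)\chi\ge C_1$. Let $\mathcal L$ be the set of powers of $\lceil\Gamma/\kappa\rceil$ in $[\sqrt T,T/\Gamma]$, so that $|\mathcal L|\asymp\log T$. An integer $\tau\in[\alpha n,\Gamma n]$ is called \emph{admissible} for $n\in\mathcal L$. In that case $(\tau-n,\tau]\subseteq(\kappa n,\Gamma n]$, so blocks with different lengths $n$ are disjoint.

Let $m\ge16$ be a large integer, to be chosen in terms of $B$, and set
\[
\varepsilon=m^{-1/4},\qquad\delta=1/(2m),\qquad K=\lceil T^\delta\rceil .
\]
We take $T$ large in terms of $m$. In particular, $K/n\to0$ uniformly for $n\in\mathcal L$. The constants $c,C$ below do not depend on $m$.

\begin{lemma}[Choice of the Window]\label{lem:window}
Define
\[
\bar\Sigma(A)=\frac1{|\mathcal L|}\sum_{n\in\mathcal L}\frac1n\int_{\alpha n}^{\Gamma n}\Sigma_n(\gamma^{-2s}A)\,ds .
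\]
There is $A_*\preceq I$ on $V$, with smallest eigenvalue $\gamma^{2K}$, such that $u^\top\bar\Sigma(A_*)u\ge\kappa/2$ for every unit vector $u$ in the span $U$ of its eigenvectors with eigenvalue below $1$.
\end{lemma}

\begin{proof}
Let $\gamma^{2K}I\preceq A\preceq I$. We have $\frac{d}{ds}\mathcal I_n(\gamma^{-2s}A)=\chi\tr\Sigma_n(\gamma^{-2s}A)$. At $s=\Gamma n$ the information is at least $nkh_*-C$, by Lemma~\ref{lem:info} and $K\le n$. At $s=\alpha n$ it is at most $nk\alpha\chi+C$, by the capacity bound for a Gaussian channel. Hence $\tr\bar\Sigma(A)\ge k\kappa$ for large $T$.

Define $\Phi(A)$ like $\bar\Sigma(A)$, with $\mathcal I_n$ in place of $\Sigma_n$. Let $A_*$ minimize
\[
\Phi(A)-\tfrac\kappa4\log\det A\qquad\text{over}\quad\gamma^{2K}I\preceq A\preceq I .
\]
Every feasible direction $A_*^{1/2}MA_*^{1/2}$ satisfies $\tr\big((\bar\Sigma(A_*)-\frac\kappa2I)M\big)\ge0$. This fails for $M=-I$, so that direction is infeasible and the smallest eigenvalue is $\gamma^{2K}$. For $u\in U$ the choice $M=uu^\top$ is feasible, which gives the claimed inequality.
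\end{proof}

Denoising errors thus occur on average in every direction of $U$. We next show that they occur for most trajectories. Let $u_1,\dots,u_m\in U$ be unit vectors, and let $s_1<\dots<s_m$ be integers with $|s_l|\le2K$. Put
\[
\lambda_l=\gamma^{-s_l},\qquad Q_l(x)=\lambda_l^2(I-xu_lu_l^\top),\qquad Q_l^+=Q_l(0),\qquad Q_l^-=Q_l(1-\gamma^2).
\]
Note that $\gamma^2Q_l^+\preceq Q_l^-\preceq Q_l^+$. For $y=\gamma^{-\tau}A_*^{1/2}Y_n$, let $F=\sum_lF_l$, where by \eqref{eq:immse}
\begin{equation}\label{eq:F}
F_l=\kl_{Q_l^+}(y)-\kl_{Q_l^-}(y)=\frac{\lambda_l^2}2\int_0^{1-\gamma^2}\E\big[\langle u_l,y-\hat y_{Q_l(x)}\rangle^2\,\big|\,y\big]\,dx\ \ge0 .
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
For at least $c|\mathcal L|$ lengths $n\in\mathcal L$, there is an admissible $\tau$ with $\P(F<cm)\le C/m$.
\end{lemma}

\begin{proof}
\emph{Means.} The bound on the error matrix gives $\E F_l\le\chi$. Its monotonicity gives
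\[
\E F_l\ge c\int_{\tau+s_l}^{\tau+s_l+1}u_l^\top\Sigma_n(\gamma^{-2s}A_*)u_l\,ds .
\]
As $\tau$ runs over the admissible values, these intervals cover $[\alpha n,\Gamma n]$ up to a length $O(K)$. By Lemma~\ref{lem:window}, the average over $n\in\mathcal L$ of $\frac1n\sum_\tau\E F$ is at least $cm$. Since $0\le\E F\le\chi m$, at least $c|\mathcal L|$ lengths have at least $cn$ admissible shifts with $\E F\ge cm$. By Chebyshev's inequality, it remains to prove that for each $n$,
\begin{equation}\label{eq:var}
\sum_\tau\Var F\le Cmn .
\end{equation}

\emph{A variance inequality for the chain.} Let $f$ be a function of $e=(e_0,\dots,e_{n-1})$. For each interval $J\subseteq[0,n)$, let $f^J$ take equal values on any two paths that agree outside $J$. Then, for a constant $\vartheta<1$,
\begin{equation}\label{eq:es}
\Var f\le C\sum_J\vartheta^{|J|}\,\E(f-f^J)^2 .
\end{equation}
To see this, let $e^{(i)}$ share the transitions of $e$ before time $i$, and then evolve independently until the first time $j>i$ at which the two paths are in the same state. From then on it follows $e$. For $i=0$ its starting state is also drawn independently. The Doob martingale decomposition and Jensen's inequality give $\Var f\le\frac12\sum_i\E(f(e)-f(e^{(i)}))^2$. The two paths are exchangeable and agree outside $J_i=[i,\min(j,n))$. Therefore
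\[
\E\big(f(e)-f(e^{(i)})\big)^2\le4\sum_J\E\big[(f-f^J)(e)^2\,\P(J_i=J\mid e)\big].
\]
Given $e$, the other path meets it in any $N$ consecutive steps with probability at least $c$. So $\P(J_i=J\mid e)\le C\vartheta^{|J|}$ for intervals $J$ starting at $i$, and \eqref{eq:es} follows.

\emph{Removing a segment.} Define $F^J$ as in \eqref{eq:F}, with the law of $y$ in $\kl$ replaced by its conditional law given the segment $e_J$. Replace $e_J$ by another segment that fits the rest of the path. By the Markov property, this translates both the point $y$ and that conditional law by the same vector. So $F^J$ is unchanged.

Let $\ell(Q)\ge0$ be minus the logarithm of the posterior probability of the true segment $e_J$, given an observation of $A_*^{1/2}Y_n$ with precision $Q$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
F-F^J=\E\Big[\sum_l\big(\ell(\gamma^{-2\tau}Q_l^-)-\ell(\gamma^{-2\tau}Q_l^+)\big)\,\Big|\,e\Big].
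\end{equation}

\emph{A martingale bound.} Realize a finite increasing sequence of precisions by adding independent observations, and let $\ell_0,\ell_1,\dots$ be the corresponding values of $\ell$. Let $\E_j$ denote conditioning on $e_J$ and the observations up to stage $j$. Put $d_j=\ell_{j+1}-\ell_j\ge-\ell_j$. Bayes' rule gives $\E_je^{d_j}=1$, so
\[
a_j:=-\E_jd_j=\E_j[e^{d_j}-1-d_j]\ge0 .
\]
The elementary inequality $e^x-1-x\ge x^2/(2+\max(0,-x))$ yields $\E_jd_j^2\le(2+\ell_j)a_j$. Also $\E_j\sum_{j'\ge j}a_{j'}\le\ell_j$. For any set $\mathcal J$ of stages, split $d_j=(d_j+a_j)-a_j$ and use the orthogonality of martingale differences:
\[
\E\Big(\sum_{j\in\mathcal J}d_j\Big)^2\le2\sum_{j\in\mathcal J}\E[(2+\ell_j)a_j]+4\sum_{j\in\mathcal J}\E[\ell_ja_j]\le6\sum_{j\in\mathcal J}\E[(1+\ell_j)a_j].
\]
For $\psi(x)=x^2+3x$, we have
\[
\psi(\ell_j)-\E_j\psi(\ell_{j+1})=(2\ell_j+3)a_j-\E_jd_j^2\ge(1+\ell_j)a_j .
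\]
Thus $\Psi(Q)=\E\psi(\ell(Q))$ is nonincreasing in $Q$, and $0\le\Psi\le\Psi(0)\le C|J|^2$. For fixed $\tau$, the $2m$ precisions in \eqref{eq:bayes} form an increasing sequence. Hence
\[
\E(F-F^J)^2\le6\sum_l\big[\Psi(\gamma^{-2\tau}Q_l^-)-\Psi(\gamma^{-2\tau}Q_l^+)\big].
\]
For fixed $l$, the sum of the bracket over $\tau$ is at most $\Psi(0)$, because $Q_l^+\preceq\gamma^{-2}Q_l^-$. So $\sum_\tau\E(F-F^J)^2\le Cm|J|^2$. Together with \eqref{eq:es}, this proves \eqref{eq:var}.
\end{proof}

\paragraph{Trees.} A tree of height $0$ is a single point. A \emph{tree of height $l$ with gaps} $\Delta_1,\dots,\Delta_l\in U\setminus\{0\}$ is a union $\Lambda'\cup\Lambda''\subset U$ of two trees with gaps $\Delta_1,\dots,\Delta_{l-1}$ such that
\begin{equation}\label{eq:tree}
|\zeta'-\zeta''-\Delta_l|\le\varepsilon|\Delta_l|\qquad\text{for all }\zeta'\in\Lambda',\ \zeta''\in\Lambda''.
\end{equation}
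Each half then has diameter at most $2\varepsilon|\Delta_l|$.

\begin{lemma}[Large Sets Contain Trees]\label{lem:comb}
Let $K'\ge1$. A $\lambda_0$-separated subset of $U$ with diameter at most $\lambda_0e^{K'}$ and at least $C_m(K')^m$ points contains a tree of height $m$. Here $C_m$ depends only on $m$ and $D$.
\end{lemma}

\begin{proof}
We build families of trees of height $l$ with common gaps. Each tree has a marked point and lies within $3g_l$ of it, and the marks are $g_l$-separated. Start with the single points and $g_0=\lambda_0$.

Given such a family, keep a fraction $c_m$ of it whose marks are $(24g_l/\varepsilon)$-separated. Pair these marks by repeatedly removing a closest remaining pair. The possible differences are covered by $O_m(K')$ balls of the form $\{x:|x-\Delta|\le\varepsilon|\Delta|/2\}$ with $\Delta\in U$. Keep the pairs whose difference lies in the most popular ball. Call its centre $\Delta_{l+1}$, and put $g_{l+1}=|\Delta_{l+1}|/2$.

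Since $24g_l/\varepsilon\le2|\Delta_{l+1}|$, we have $6g_l\le\varepsilon|\Delta_{l+1}|/2$, so each kept pair of trees satisfies \eqref{eq:tree}. Its union lies within $3g_{l+1}$ of either old mark, and we retain one of them. When the first kept pair was removed, all remaining marks were at least $g_{l+1}$ apart. So the new marks are $g_{l+1}$-separated. Each of the $m$ rounds reduces the number of trees by a factor $O_m(K')$.
\end{proof}

\begin{lemma}[Cancellation along a Tree]\label{lem:cancel}
Let $\lambda_0\ge1/T$, and let $\Lambda$ be a $\lambda_0$-separated tree of height $m$ in $\{\zeta\in U:|\zeta|\le\gamma^{-K}\}$. For at least $c|\mathcal L|$ lengths $n\in\mathcal L$, there is an admissible $\tau$ such that
\[
2^{-m}\sum_{\zeta\in\Lambda}\beta_{n,\tau}\big(\theta_0+A_*^{1/2}\zeta,\ \lambda_0^2A_*\big)\le Cm^{-1/4}.
\]
\end{lemma}

\begin{proof}
Put $u_l=\Delta_l/|\Delta_l|$, and let $\lambda_l=\gamma^{-s_l}$ be the least integer power of $1/\gamma$ that is at least $|\Delta_l|/\varepsilon$. Then $\lambda_l\ge\lambda_0$, and $|s_l|\le2K$ for large $T$. Since $(1-\varepsilon)|\Delta_{l-1}|\le2\varepsilon|\Delta_l|$, the $s_l$ increase strictly when $m$ is large. Take $(n,\tau)$ from Lemma~\ref{lem:conc}. Let $y=\gamma^{-\tau}A_*^{1/2}Y_n$ and $O=\lambda_0y+\xi$.

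For each $\zeta$, choose a unimodular function $c_\zeta(O,z_0,z_n)$ that cancels the phase in the definition of coherence. The phase involving $\theta_0$ is common to all $\zeta$. So the average in the lemma is at most
\[
\sum_{z,z'}\E|G(y)|,\qquad\text{where}\quad G(x)=2^{-m}\sum_{\zeta\in\Lambda}c_\zeta(O,z,z')\,e^{i\zeta\cdot x}.
\]
Fix $z,z'$. It suffices to prove $\E|G(y)|^2\le Cm^{-1/2}$.

For a subtree of height $l$, let $G'$ and $G''$ be the averages of $c_\zeta e^{i\zeta\cdot x}$ over its two halves. Let $\delta_l(x)$ be the mean of $|G'-G''|^2/4$ over all subtrees of height $l$. The parallelogram identity shows that
\begin{equation}\label{eq:budget}
\sum_l\delta_l(x)\le1,
\end{equation}
and that the mean of $|G'+G''|^2/4$ over these subtrees is at least $|G|^2$.

Let $y'\in V$ and $w=y'-y$. By \eqref{eq:tree}, up to a unimodular factor, $(G'-G'')(y')$ is within $3\varepsilon|\Delta_l||w|$ of $e^{i\Delta_l\cdot w}G'(y)-G''(y)$. It follows that
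\[
|e^{i\Delta_l\cdot w}-1|\,\frac{|G'+G''|(y)}2\le|G'-G''|(y)+|G'-G''|(y')+3\varepsilon|\Delta_l||w| .
\]
Square this and average over the subtrees. Using $|e^{ix}-1|^2\ge x^2-x^4$, $|G|\le1$ and $\gamma\varepsilon\le|\Delta_l|/\lambda_l\le\varepsilon$, we obtain
\begin{equation}\label{eq:drop}
\lambda_l^2\langle u_l,w\rangle^2|G(y)|^2\le C\varepsilon^{-2}\big(\delta_l(y)+\delta_l(y')\big)+C\varepsilon^2\big(|\lambda_lw|^2+|\lambda_lw|^4\big).
\end{equation}

Now draw $y'$ from the posterior of $y$ given a fresh observation with precision $Q_l(x)$, without using $O$. Then $y'$ has the law of $y$, and is independent of $O$ given $y$. Moreover, $Q_l(x)^{1/2}w$ is a difference of two standard Gaussian vectors, so $\E|\lambda_lw|^4\le C$. The function $\delta_l\in[0,1]$ depends on $O$. Recentring $O$ at $\lambda_0y'$ and using \eqref{eq:tv} gives
\[
\E\delta_l(y')\le\E\delta_l(y)+C\lambda_0/\lambda_l .
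\]
By Jensen's inequality, the integrand in \eqref{eq:F} is at most $\E[\langle u_l,w\rangle^2\mid y]$. Take expectations in \eqref{eq:drop}, integrate over $x$, and sum over $l$. By \eqref{eq:budget} and $\sum_l\lambda_0/\lambda_l\le C$,
\[
\E\big[F\,|G(y)|^2\big]\le C\varepsilon^{-2}+C\varepsilon^2m\le C\sqrt m .
\]
Since $\P(F<cm)\le C/m$, we conclude that $\E|G(y)|^2\le Cm^{-1/2}$.
\end{proof}

\paragraph{End of the proof.} Let $\lambda_0=\lambda\sqrt{|\mathcal L|}$, and suppose that $\mathcal R$ contains a $\lambda_0$-separated tree $\Lambda$ of height $m$. Apply Proposition~\ref{prop:calc}(a,b) to the disjoint blocks supplied by Lemma~\ref{lem:cancel}. By the inequality of arithmetic and geometric means, for large $m$,
\[
\prod_{\zeta\in\Lambda}\beta_T\big(\theta_0+A_*^{1/2}\zeta,\ \lambda^2A_*\big)^{2^{-m}}\le(Cm^{-1/4})^{c\log T}.
\]
Choose $m$ so that the right side is at most $T^{-B}$. This contradicts $\Lambda\subseteq\mathcal R$.

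We may apply Lemma~\ref{lem:comb} with $K'=O(K)$. A maximal $\lambda_0$-separated subset of $\mathcal R$ therefore has $O_m(K^m)=O_m(\sqrt T)$ points. Each ball of radius $\lambda_0$ is covered by $O((\log T)^{D/2})$ balls of radius $\lambda$. The total is at most $T$ for large $T$. \qed

\subsection{Proof of Proposition~\ref{prop:key}}

We use induction on $\dim V$, for all $B$ and $\rho$ at once. Dimension $0$ is Proposition~\ref{prop:fourier}. For the inductive step, put $B'=B+2$, and take $\delta$, $K$, $A_*$ and $U$ from Proposition~\ref{prop:few} with exponent $B'$. Constants may now depend on $B$ and $\rho$. For $0\le j\le K$, define on $V$
\[
A_j=T^{-2}\min\big(I,\gamma^{-2(K-j)}A_*\big),\qquad w_j=\sqrt{\det A_0/\det A_j},
\]
where the minimum is taken eigenvalue by eigenvalue. These matrices decrease from $A_0=T^{-2}\Pi_V$ to $A_K=T^{-2}A_*$, and $w_{j+1}\le\gamma^{-D}w_j$.

Let $\theta_0=\theta$, and give $(\theta_j)$ independent increments with laws $\mathcal N(0,A_j-A_{j+1})$. By Proposition~\ref{prop:calc}(c), $w_j\beta_T(\theta_j,A_j)$ is a submartingale. Let $E_j$ be the event $\{\beta_T(\theta_j,A_j)>T^{-B'}\}$. Stop at the first $j$ for which $E_j$ fails, or at $K$. This gives
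\begin{equation}\label{eq:stop}
\beta_T(\theta,A_0)\le T^{-B'}\Big(1+\gamma^{-D}\sum_{j<K}w_j\P(E_j)\Big)+w_K\P(E_K).
\end{equation}
The event $|\theta_j-\theta|>\rho/2$ has probability at most $Ce^{-cT^2}$, while $w_j\le\gamma^{-DK}$. These events contribute $O(e^{-T})$ to \eqref{eq:stop}. We exclude them in the next two estimates.

\paragraph{Intermediate steps.} Put $\lambda=T^{-1}\gamma^{-(K-j)}$, so that $A_j\preceq\lambda^2A_*$. The vector $\theta_j-\theta$ lies in the range of $A_0-A_j$. This range is contained in $U$, and on it $A_j=\lambda^2A_*$. By Propositions~\ref{prop:calc}(a) and~\ref{prop:few}, the event $E_j$ therefore forces $A_j^{-1/2}(\theta_j-\theta)$ to lie in one of $T$ fixed unit balls.

In an eigenbasis, the coordinates of this vector are independent Gaussians with variances $b_i^2-1$, where $b_i\ge1$ and $\prod_ib_i=w_j$. Each falls in a given interval of length $2$ with probability at most $\min(1,(b_i^2-1)^{-1/2})\le\sqrt2/b_i$. Hence $w_j\P(E_j)\le CT$.

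\paragraph{The last step.} Let $V'$ be the orthogonal complement in $V$ of an eigenvector of $A_*$ with eigenvalue $\gamma^{2K}$, and let $T'=\lfloor K/2\rfloor$. Then $A_K\preceq(T')^{-2}\Pi_{V'}+\gamma^{2K}I$. Apply Proposition~\ref{prop:calc}(b) to the single block $(0,T']$, and then part (a):
\[
\beta_T(\theta_K,A_K)\le C\,\beta_{T'}\big(\theta_K,(T')^{-2}\Pi_{V'}\big)+C\gamma^{K-T'} .
\]
Use the induction hypothesis with exponent $(B'+1)/\delta$ and with $\rho/2$ in place of $\rho$. The right side is then at most $T^{-B'}$ for large $T$, so $E_K$ does not occur.

Thus \eqref{eq:stop} gives $\beta_T(\theta,A_0)\le CKT^{1-B'}+O(e^{-T})\le T^{-B}$. \qed

\section{Proofs for Sec.~\ref{sec:theory}}\label{app:theory}

\subsection{Reduction to Aperiodic Chains}

Let $H_z(n)$ be the entropy of $\Pi_VY_n$ given $z_0=z$, and let $P$ be the transition matrix. Conditioning on the last transition gives $H(n+1)=H(n)+O(1)$, and conditioning on the first gives $H(n+1)=PH(n)+O(1)$. The kernel of $I-P$ consists of the constants, so $H_z(n)-H_{z'}(n)=O(1)$. Hence $h(V)$ does not depend on the initial law.

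Suppose that the period is $d$. On each cyclic class, the $d$-step process is irreducible and aperiodic. It has discount $\gamma^d$, entropy rates $d\,h(V)$ and the same return laws, and it inherits Assumption~\ref{ass}. Also, $\mathcal T$ is non-expansive in $\max_z\|\cdot\|_1$, so convergence of $\mathcal T^{dn}q$ to $p$ implies convergence of $\mathcal T^nq$. We may therefore assume aperiodicity in all three theorems.

\subsection{Proof of Theorem~\ref{thm:main}}

(i) Write $f_\sigma=\sigma^{-D}f(\cdot/\sigma)$, and use the same notation for dilated measures. Let $\mu_T^{z,z'}=\P(Y_T\in\cdot\,,\,z_T=z'\mid z_0=z)$. We claim that if $\hat f\in C_c^\infty(\R^D\setminus\{0\})$, then for every integer $B\ge1$,
\begin{equation}\label{eq:lp}
\|\mu_T^{z,z'}*f_{\gamma^T}\|_1=O(T^{-B}).
\end{equation}
Put $s(x)=|x|^2/(2T^2)$ and $g=f\sum_{j<B}s^j/j!$. Since $0\le1-e^{-s}\sum_{j<B}s^j/j!\le s^B$, we have $\|f-ge^{-s}\|_1=O(T^{-2B})$. The transform $\hat g$ is supported in a fixed annulus and has bounded $L^1$ norm. By Fourier inversion, $ge^{-s}$ is a superposition, of total weight $O(T^D)$, of the functions $e^{-i\theta\cdot x}\phi_{T^{-2}I}(x)$ with $\theta$ in that annulus. Now \eqref{eq:lp} follows from \eqref{eq:field} and Proposition~\ref{prop:key}, with $V=\R^D$ and exponent $B+D$.

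Since $\eta_z=\sum_{z'}\mu_T^{z,z'}*(\eta_{z'})_{\gamma^T}$, we also have $\|\eta_z*f_{\gamma^T}\|_1=O(T^{-B})$. Choose $\varphi$ with $\hat\varphi\in C_c^\infty$ equal to $1$ near the origin, and take $f=\varphi_\gamma-\varphi$. By telescoping, $\eta_z*\varphi_{\gamma^T}$ is Cauchy in $L^1$. Its weak limit is $\eta_z$. So $\eta_z$ has a density $p_z$, and $\|p_z-p_z*\varphi_{\gamma^T}\|_1=O(T^{-B})$ for every $B$. Finally,
\[
\|p_z(\cdot+x)-p_z\|_1\le O(T^{-B})+|x|\,\gamma^{-T}\|\nabla\varphi\|_1,
\]
and we choose $T$ with $\gamma^T\asymp|x|^{1/2}$.

(ii) Choose $V$, $M$ and $b$ such that $H(\Pi_VY_M)<b<M\chi\dim V$, and let $\nu$ be the law of $\Pi_VY_M$. We can write $\Pi_VY_\infty=\sum_j\gamma^{Mj}X_j$, where $(X_j)$ is stationary and ergodic with marginal $\nu$. By the ergodic theorem, almost surely $\prod_{j<n}\nu(X_j)\ge e^{-bn}$ for all large $n$. At most $e^{bn}$ words satisfy this inequality. So, for all large $n$, the point $\Pi_VY_\infty$ lies in a deterministic union of $e^{bn}$ balls in $V$ of radius $C\gamma^{Mn}$. The volumes of these unions tend to $0$. Hence $\sum_z\pi_z\eta_z$ is carried by a null set. \qed

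\subsection{Proof of Theorem~\ref{thm:iter}}

If $h_*>\chi$, linearity gives
\[
(\mathcal T^nq)_z-p_z=\sum_{z'}\mu_n^{z,z'}*(q_{z'}-p_{z'})_{\gamma^n}.
\]
Functions $f$ with $\hat f\in C_c^\infty(\R^D\setminus\{0\})$ are dense among $L^1$ functions with integral zero. The maps $f\mapsto\mu_n^{z,z'}*f_{\gamma^n}$ have norm at most $1$. So \eqref{eq:lp} gives convergence.

For any value of $h_*$, $(\mathcal T^nq)_z$ is the law of $Y_n+\gamma^nX$ with $X\sim q_{z_n}$, and so converges weakly to $\eta_z$. If $h_*<\chi$, this limit is singular, and there is no limit in $L^1$. \qed

\subsection{Proof of Theorem~\ref{thm:long}}

Give transition $e$ the reward $\mathbf 1_e\in\R^{\mathcal E}$. Let $X$ be the resulting return and $\mathcal A$ the set of switches. Any two paths from $z$ can be brought to a common state in $N-1$ further steps. By Lemma~\ref{lem:switch} and a passage to the limit, given $z_0=z$, the vector $X$ lies in a fixed translate of $\operatorname{span}\mathcal A$. If this span is zero, every return is a point mass. Otherwise, choose a coordinate projection $\Pi$ that maps the span bijectively onto some $\R^k$, with $k\le|\mathcal E|$. Every return is then an affine function of $\Pi X$. An affine image of a vector with a density is absolutely continuous on its affine hull, so it suffices to show that $\Pi X$ has a density.

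The vector $\Pi X$ is the return for rational rewards whose switches span $\R^k$. For any $\omega\in\R^k\setminus\{0\}$, choose two paths of length $N$ with common endpoints whose switch is not orthogonal to $\omega$. Cut the trajectory into blocks of length $N$. Reveal each block unless it is one of these two paths, in which case reveal only that fact. The hidden choices are then independent bits. The value $\omega\cdot Y_{nN}$ determines them, because the rational number $\gamma^N\in(0,1)$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$.

The frequency and the entropy of these bits are bounded below in terms of the transition probabilities alone. Thus $h(V)\ge c_0>0$ for all $V\ne\{0\}$, with $c_0$ independent of $\gamma$, and so $h_*\ge c_0/|\mathcal E|$. Apply Theorem~\ref{thm:main} with $\gamma_0=e^{-c_0/|\mathcal E|}$. \qed

\section{Proofs for Sec.~\ref{sec:ex}}\label{app:ex}

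\subsection{Proof of Corollary~\ref{cor:simplex}}

Let $H_k$ be the entropy in the $k$-th term. If $V$ is spanned by the last $k$ coordinates, then $h(V)\le H_k$.

Conversely, let $\dim V=k$. The vectors $\Pi_Vr_i$ generate a free abelian group $\mathcal G$ of rank at least $k$. Write $\gamma=a/b$ in lowest terms, and let $\ell$ be a prime dividing $b$. Modulo $\ell\mathcal G$, we have $b^{n-1}\Pi_VY_n\equiv a^{n-1}\Pi_Vr_{e_{n-1}}$. So $\Pi_VY_n$ determines the class $\bar r\in\mathcal G/\ell\mathcal G$ of the last projected reward, and
\[
H(\Pi_VY_n)=H(\bar r)+H(\Pi_VY_n\mid\bar r)\ge H(\bar r)+H(\Pi_VY_{n-1}).
\]
The values of $\bar r$ include $0$ and span a vector space of dimension at least $k$. They therefore split the transitions into at least $k+1$ classes. Merge classes until there are exactly $k+1$. For each $j\le k$, the $j$ lightest classes weigh at least as much as the $j$ lightest transitions. Schur concavity of entropy gives $H(\bar r)\ge H_k$, so $h(V)\ge H_k$.

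For equal probabilities, $H_k$ is the joint entropy of $k$ exchangeable indicators. So $H_k/k$ is nonincreasing, and $h_*=\log(D+1)/D$. For $D\ge2$ the number $(D+1)^{-1/D}$ is irrational, so the critical case does not arise. \qed

\subsection{Proof of Corollary~\ref{cor:rot}}

Take the finite group as the state space. The transition $g\to gO_i$ pays $gb_i$. This chain satisfies Assumption~\ref{ass}, and its return from the identity has the self-similar law. The rotation part of a composition has bounded entropy, so $h(\R^D)=h_{\mathrm{RW}}$. The stationary law is uniform, so $h(gV)=h(V)$ for every $g$ in the group.

Let $k\ge1$ be the largest dimension for which $\inf_{\dim V=k}h(V)=kh_*$. Suppose that $k<D$. Given $\epsilon>0$, take $V$ of dimension $k$ with $h(V)\le kh_*+\epsilon$. Since the action is irreducible, $gV\ne V$ for some $g$. Submodularity of entropy gives
\[
h(V+gV)\le2h(V)-h(V\cap gV)\le h_*\dim(V+gV)+2\epsilon .
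\]
There are finitely many possible dimensions, so letting $\epsilon\to0$ contradicts the maximality of $k$. Hence $h_*=h_{\mathrm{RW}}/D>\chi$, and Theorem~\ref{thm:main} applies. \qed

\end{document}
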